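# The Exposure Curve: Comparing and Buying Personalized Privacy for Symmetric Federated Tasks in the High-Privacy Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*— Incentive mechanisms for federated learning buy a privacy level $\rho_m$ from each of $M$ workers and judge the purchase by an error bound for one algorithm. Pain-FL, for example, minimizes $\sum_m 1/\rho_m$. We ask what a profile of levels is worth when the algorithm is unrestricted and the data are arbitrary. We consider worker-level zero-concentrated differential privacy, a finite record universe, and all tasks that do not depend on who holds which record. The answer is the *exposure curve* $\Gamma_\ell(\rho)=\min\{\sum_m a_m^2\rho_m: a\in[0,1]^M,\ \sum_m a_m=\ell\}$. Suppose that the levels in $\rho$ are at most a small multiple of $\delta/\log(MT/\delta)$. Then any profile whose curve is larger by a factor polylogarithmic in $MT/\delta$ solves every task that $\rho$ solves in $T$ rounds, with additional failure probability $\delta$. Conversely, if a profile $\rho'$ has levels at most one and $\Gamma_\ell(\rho)$ exceeds $1+\Gamma_\ell(\rho')$ by a large constant factor at one $\ell$, some task separates the two. For linear privacy costs with coefficients in a known range $[1,H]$, we obtain a truthful, budget-feasible mechanism that knows neither the task nor the distribution of preferences. In the same privacy regime, it matches a fully informed server using $\widetilde O(\sqrt H)$ times its budget. The factor $\sqrt H$ is necessary in the worst case.**

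***Index Terms*— Federated learning, personalized differential privacy, non-IID data, contracts, comparison of experiments.**

## I. Introduction

In federated learning (FL), a server trains a model on data that stay with a population of workers. Since their messages can leak information, the workers add noise and are paid for the privacy loss that remains. They value privacy differently, so the server ends up with a profile of unequal privacy-preserving levels (PPLs).

Sun *et al.* [1] designed contracts for this market. Their mechanism, Pain-FL, measures PPLs by zero-concentrated differential privacy (zCDP) and minimizes $\sum_m1/\rho_m$ under a budget, with complete or incomplete information about preferences. This objective comes from an upper bound for noisy gradient descent with uniform averaging. It does not tell us what another algorithm could do with the same purchase, or whether the purchase suits another task.

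The question is hardest when the data are not independent and identically distributed (IID). The most privacy-sensitive workers may then hold records that nobody else holds, and the server cannot replace them with cheaper workers. We show that profiles can still be compared for all symmetric tasks at once. The criterion is a curve $\Gamma_1,\dots,\Gamma_M$. Its first point is the reciprocal of the Pain-FL objective, and its last point is $\sum_m\rho_m$.

Throughout, each worker protects her whole record, records come from a finite set, and a task must be solved on every dataset. Our contributions are as follows.

- *Comparison of Profiles:* Our main result, Theorem 3, shows that domination of the curve by a polylogarithmic factor suffices to simulate any interactive protocol on a randomly permuted dataset. The simulated protocol must be in the high-privacy regime (5). Theorem 1 gives the converse, up to a constant factor and an additive constant, for levels at most one.
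- *Meaning of the Pain-FL Objective:* A protocol that gives everyone pure $\varepsilon$-differential privacy, with $\varepsilon\le1$, can be run on permuted data by any population whose zCDP levels have harmonic mean at least $C\varepsilon^2$. The error is exponentially small in $M$ (Theorem 2).
- *Task-Independent Incentives:* For linear costs with coefficients in $[1,H]$, one truthful mechanism matches every contract menu up to logarithmic factors in the budget. In the high-privacy regime, it matches a fully informed server up to $\widetilde O(\sqrt H)$ (Theorem 5). No Bayesian incentive-compatible mechanism avoids the factor $\sqrt H$ in the worst case (Theorem 6).

Section II reviews earlier work, and Sections III and IV set up the model. Section V compares profiles, and Section VI designs the contracts. Section VII examines examples and limits, and Section VIII concludes.

## II. Related Work

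Markets for privacy go back to Ghosh and Roth [3]. Fallah *et al.* [4] design mechanisms for mean estimation, and Xu *et al.* [5] combine payments with client selection in FL. Objectives like that of [1] also arise in the purchase of survey data, with a known prior [6] or without one [7]. Each of these mechanisms is built for a specific estimator or error bound.

Statistical work on unequal privacy levels is also task-specific. Aliakbarpour *et al.* [8] treat locally private estimation from IID data, where the sum of the squared privacy parameters governs the error. Chaudhuri and Courtade [9] let the data be correlated with privacy demands, for mean and frequency estimation with a trusted server. Cyffers and Ziani [10] bound the gain from personalization for mean estimation with a trusted server, and leave broader tasks open. We know of no published criterion that compares profiles across all symmetric tasks on arbitrary data.

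Our proofs use several earlier ideas. Theorem 2 combines the privacy blanket [11] with hiding in a random position [12]. Han and Niles-Weed [13] show that permutation mixtures are close to product distributions. Lemma 2 is a statement of this kind for interactive transcripts, and it bounds a permanent by matrix scaling as in [14]. Lemma 3 is a quantitative form of the reduction from local privacy to statistical queries [15], related to [16]. It uses tree counters [17] and individual privacy filters [18]. The lower bound in Theorem 1 is an information contraction argument in the style of [19].

## III. Preliminaries

### A. Federated Learning Basics

Worker $m\in[M]$ holds a record $x_m$ from a finite set $\mathcal X$. A record may be an entire local dataset. None of our simulation bounds depends on $|\mathcal X|$.

*Definition 1 (Symmetric Task):* A task assigns a set of acceptable outputs to each $x\in\mathcal X^M$. It is symmetric if permuting the records does not change this set.

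Approximately minimizing $\frac1M\sum_m f(\theta;x_m)$ is a symmetric task, whether or not $f$ is convex. So are finding stationary points, clustering, and finding frequent items.

A $T$-round protocol $\Pi$ starts with public coins. In each round the workers speak in turn. A message lies in a standard Borel space, and its law depends on the speaker's record and on everything said before. Empty messages are allowed, so this covers any bounded interaction. Private memory is covered by conditioning on the record and the history.

We write $\Pi(x)$ for the law of the transcript, and $\Pi(P)$ for its law when $x\sim P$. The output is a function of the transcript.

### B. Differential Privacy

*Definition 2 (Privacy Profile):* A protocol has profile $\rho\in[0,\infty)^M$ if
$$D_\alpha(\Pi(x)\,\|\,\Pi(x'))\le\alpha\rho_m$$
for all $\alpha>1$ and all $x,x'$ that differ only at worker $m$. Here $D_\alpha$ is the Rényi divergence.

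This is $\rho_m$-zCDP [2] for worker $m$ against the server. It bounds the Kullback–Leibler (KL) divergence by $\rho_m$. Pure $\varepsilon$-differential privacy, which bounds the likelihood ratio by $e^\varepsilon$, implies $(\varepsilon^2/2)$-zCDP [2].

A profile *solves a task with probability $q$* if some protocol with that profile gives an acceptable output with probability at least $q$ on every $x$.

Fix a reference record $o$ and let $R=\Pi(o,\dots,o)$. At a given history, let $\nu$ be the law of the next message when the speaker holds $o$. Let $L_{m,s}(z)$ be the product of the densities, with respect to $\nu$, of the first $s$ messages of worker $m$ when she holds $z$. Write $L_m=L_{m,T}$. Privacy makes these densities exist and be positive almost surely. For a product distribution $P$,
$$\frac{d\Pi(P)}{dR}=\prod_m\langle L_m,P_m\rangle,\qquad\text{where }\langle f,P_m\rangle=\sum_zf(z)P_m(z).\tag{1}$$

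*Lemma 1:* Let $P,P'$ be product distributions that differ only in factor $m$, and let $W=d\Pi(P')/d\Pi(P)$. Under $\Pi(P)$,
$$\mathbb E(W-1)^2\le e^{2\rho_m}-1,$$
and $\|W-1\|_p\le e^6\sqrt{p\rho_m}$ whenever $p\ge2$ and $p\rho_m\le1$.

*Proof:* The function $u^\alpha v^{1-\alpha}$ is jointly convex for $\alpha\ge1$, so $\mathbb EW^\alpha\le e^{\alpha(\alpha-1)\rho_m}$. Exchanging $P$ and $P'$ gives the same bound for $\alpha\le0$. The first claim is the case $\alpha=2$.

For the second, assume $\rho_m>0$, and put $U=|\ln W|$ and $\lambda=\sqrt{p/\rho_m}\ge p$. We have $|W-1|\le Ue^U$ and $U^p\le(p/\lambda)^pe^{\lambda U}$. Hence
$$\mathbb E|W-1|^p\le(p\rho_m)^{p/2}\,\mathbb Ee^{2\lambda U}\le2e^{5p}(p\rho_m)^{p/2}.\qquad\blacksquare$$

### C. Classical Tools

We use the following published results.

- **(F1)** A positive square matrix can be made doubly stochastic by scaling its rows and columns [20]. A doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$ [21].
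- **(F2)** For a martingale $Y$ and $p\ge2$, $\|\sum_s(Y_s-Y_{s-1})^2\|_{p/2}\le p^2\|Y_T-Y_0\|_p^2$ [22].
- **(F3)** For nonnegative variables $X_s$, a filtration $\mathcal F$, and $q\ge1$, $\|\sum_s\mathbb E[X_s\mid\mathcal F_{s-1}]\|_q\le q\|\sum_sX_s\|_q$ [23].
- **(F4)** A sum of independent Bernoulli variables with integer mean $\ell$ is at least $\ell$ with probability at least $1/2$ [24].

The letter $C$ and the notation $O(\cdot)$ denote absolute constants. Distance between distributions means total variation distance.

## IV. System Framework

Worker $m$ has a privacy preference $c_m\in[1,H]$, where $H$ is known. A contract with PPL $\rho_m$ and payment $r_m$ gives her utility $r_m-c_m\rho_m$. The system operates in three steps.

1) The workers report their preferences or choose from a menu.
2) The server fixes a PPL for the whole training run and a payment for each worker, within a budget $B$.
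3) The parties run any protocol with the purchased profile.

As in [1], contracts are enforced, and privacy protects the records but not the reported preferences. The records may depend on the preferences in any way.

*Definition 3 (Exposure Curve):* For $\ell=1,\dots,M$, let
$$\Gamma_\ell(\rho)=\min\Big\{\sum_ma_m^2\rho_m:\ a\in[0,1]^M,\ \sum_ma_m=\ell\Big\}.\tag{2}$$

To interpret (2), imagine hiding $\ell$ copies of a record in the population, so that worker $m$ holds one with probability $a_m$. The curve measures how much the server can learn under the best hiding strategy.

Each $\Gamma_\ell$ is nondecreasing and homogeneous of degree one in $\rho$. By the Cauchy–Schwarz inequality,
$$\Gamma_\ell(\rho)\ge\frac{\ell^2}{\sum_m1/\rho_m}.\tag{3}$$
Equality holds at $\ell=1$, and at every $\ell$ for a uniform profile. Also, $\Gamma_M(\rho)=\sum_m\rho_m$.

## V. Theoretical Analysis: Privacy Versus Learning Performance

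### A. Necessity of the Curve

Each point of the curve corresponds to a learning problem. In the task $\mathrm{Signal}(\ell,d)$, records lie in $\{0\}\cup\{\pm d^{-1/2}\}^d$. Suppose at least $\ell$ records equal one vector $v\ne0$ and all others are zero. Then the output must give the correct signs of at least $3d/4$ coordinates of $v$. On other datasets every output is acceptable.

*Theorem 1:*

a) If $\Gamma_\ell(\rho)\ge16d$, then $\rho$ solves $\mathrm{Signal}(\ell,d)$ in one round with probability $0.9$.

b) Suppose $\rho$ solves $\mathrm{Signal}(\ell,d)$ with probability $2/3$, in any number of rounds. Then $d\le17+24\sum_{m\in S}\rho_m$ for every set $S$ of at least $\ell$ workers. If all $\rho_m\le1$, then also $d\le17+168\,\Gamma_\ell(\rho)$.

Consequently, if $\max_m\rho'_m\le1$ and $\Gamma_\ell(\rho)\ge C(1+\Gamma_\ell(\rho'))$ for some $\ell$, then $\rho$ solves with probability $0.9$ a symmetric task that $\rho'$ cannot solve with probability $2/3$.

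*Proof:* a) Let $a$ attain $\Gamma=\Gamma_\ell(\rho)$. Each worker with $\rho_m>0$ sends $x_m+\mathcal N(0,2\rho_m^{-1}I)$, which is $\rho_m$-zCDP. The server sums the messages with weights $a_m\rho_m$ and outputs the signs.

First-order optimality of $a$ gives $\sum_{m\in S}a_m\rho_m\ge\Gamma$ whenever $|S|\ge\ell$. Each coordinate thus has signal at least $\Gamma/\sqrt d$ and noise variance $2\Gamma$. Its sign is wrong with probability at most $e^{-\Gamma/(4d)}\le e^{-4}$. By Markov's inequality, the failure probability is at most $4e^{-4}<0.1$.

b) Take $o=0$ and any $a$ feasible in (2). Draw $v$ uniformly. Independently give worker $m$ the record $v$ with probability $a_m$, and $0$ otherwise. By (F4), the protocol recovers $3d/4$ signs with probability at least $1/3$. A transcript drawn from $R$ does so with probability at most $e^{-d/8}$, by Hoeffding's inequality. Data processing for the KL divergence and (1) give
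$$\frac d{24}-\ln2\le\sum_m\mathbb E\ln\big(1+a_m(L_m(v)-1)\big).\tag{4}$$

If $a$ is the indicator of an $\ell$-subset of $S$, each nonzero term is an average of KL divergences between neighboring inputs. It is therefore at most $\rho_m$.

For general $a$, the $m$th term is at most $a_m\mathbb E[L_m(v)-1]$. Let $\mathbb E_0$ denote expectation with record $m$ set to $0$. The actual law has density $1+a_m(L_m(v)-1)$ relative to that law. So the term is at most
$$a_m^2\,\mathbb E_0(L_m(v)-1)^2\le a_m^2(e^{2\rho_m}-1)\le7a_m^2\rho_m$$
when $\rho_m\le1$. This proves b). The last assertion follows with $d=\lfloor\Gamma_\ell(\rho)/16\rfloor$. ∎

### B. Protocols With a Uniform Level

When one population simulates a protocol $\Pi$, we call the $M$ positions of $\Pi$ *slots*. In our first simulation, tolerant workers sometimes vacate their slots, and sensitive workers hide among the vacancies.

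*Theorem 2:* Let $\Pi$ give every worker pure $\varepsilon$-differential privacy, with $0<\varepsilon\le1$. Suppose that
$$\sum_j\frac1{\rho'_j}\le\frac M{C\varepsilon^2}.$$
Then some protocol with profile $\rho'$ has, on every $x$, an output within distance $e^{-M/16}$ of the transcript of $\Pi$ on a uniformly permuted copy of $x$. Apart from public coins, it sends only the messages of $\Pi$.

*Proof:* Let $k_j=\lceil800\varepsilon^2/\rho'_j\rceil$. Call worker $j$ *tolerant* if $k_j=1$, and *sensitive* otherwise. For large $C$, the numbers $k_j$ of the sensitive workers sum to at most $M/16$.

*Construction.* The server marks each tolerant worker as idle independently with probability $1/4$. It assigns the other tolerant workers to uniformly random distinct slots. A worker assigned to slot $i$ speaks according to the likelihood process
$$L'_{i,s}=(4L_{i,s}-1)/3.$$
That is, her next message has density $L'_{i,s}/L'_{i,s-1}$ with respect to $\nu$. This is a probability density because $L_{i,s}\ge e^{-1}$ and $\mathbb E_\nu L_{i,s}=L_{i,s-1}$.

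The server then gives the sensitive workers uniformly random disjoint sets $S_j$ of free slots, with $|S_j|=k_j$. Worker $j$ secretly picks a uniform slot of $S_j$ and runs it on $x_j$. She runs the rest of $S_j$ on $o$. The server runs all remaining slots on $o$.

If too few slots are free, the server aborts. At least $31M/32$ workers are tolerant, so Hoeffding's inequality bounds the probability of an abort by $e^{-M/16}$.

*Output.* Given the idle set, the other workers occupy uniformly random distinct slots. Placing the idle workers uniformly in the remaining slots yields a uniform permutation, whose law does not depend on the idle set. In (1), an idle worker contributes the factor $1$. Averaging over her idle coin gives $\frac14+\frac34L'_i=L_i$. So the output has the required law, except for aborts.

*Privacy.* Fix records $z,z'$ and let $U_i=L_i(z)-L_i(z')$. Then $|U_i|\le b:=3\varepsilon$. A tolerant worker has likelihood ratio at most $1+b/(e^{-1}-1/4)\le e^{26\varepsilon}$. Her level is thus at most $338\varepsilon^2\le\rho'_j$.

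A sensitive worker with $k=k_j$ has likelihood factor $\bar L(z)=k^{-1}\sum_{i\in S_j}L_i(z)\in[e^{-1},e]$. Fix the public coins and the other records, and let $\mathbb E_0$ denote expectation when she holds $o$. Any product of factors $L_i(z_i)$ over distinct slots of $S_j$ is a likelihood ratio and has mean one. Hence any nonempty product of distinct $U_i$ has mean zero. Convexity gives $e^{\lambda U_i}\le\cosh(\lambda b)+U_i\sinh(\lambda b)/b$. Therefore $\bar U=\bar L(z)-\bar L(z')$ satisfies
$$\mathbb E_0e^{\lambda\bar U}\le\cosh(\lambda b/k)^k\le e^{\lambda^2b^2/(2k)}.$$

Now use $(1+w)^\alpha\le1+\alpha w+2(\cosh(\alpha w)-1)$ with $w=\bar U/\bar L(z')$. This gives
$$\mathbb E_0\big[\bar L(z')(1+w)^\alpha\big]\le1+2e\big(e^{e^2\alpha^2b^2/(2k)}-1\big)\le e^{e^3\alpha^2b^2/k}.$$
So $D_\alpha\le2e^3\alpha b^2/k$ for $\alpha\ge2$. For $\alpha<2$ we use $D_\alpha\le D_2$. Her level is at most $4e^3b^2/k\le800\varepsilon^2/k\le\rho'_j$. ∎

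### C. Protocols With Arbitrary Profiles

We now state the main result.

*Theorem 3:* Let $0<\delta<1$, $\Lambda=\ln(4MT/\delta)$ and $\kappa=C\Lambda^{12}$, with $C$ sufficiently large. Let $\Pi$ be a $T$-round protocol whose profile $\rho$ satisfies
$$\rho_{\max}:=\max_i\rho_i\le\frac{\delta}{C\Lambda}.\tag{5}$$
Let $\rho'$ be any profile with
$$\kappa\,\Gamma_\ell(\rho)\le\Gamma_\ell(\rho')+\delta^2\qquad\text{for all }\ell.\tag{6}$$
Then there are a protocol with profile $\rho'$ and a random permutation $\pi$, independent of the data, with the following property. On every $x$, the output is within distance $\delta$ of the transcript of $\Pi$ on $(x_{\pi(1)},\dots,x_{\pi(M)})$.

In particular, if $\Pi$ solves a symmetric task with probability $q$, then $\rho'$ solves it with probability $q-\delta$.

The proof uses three lemmas. The first replaces a random assignment of records by independent draws. The second reproduces the transcript from noisy averages. The third uses (6) to find an assignment whose averages the new population can afford to release.

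It suffices to prove the theorem with distance $O(\delta)$, since rescaling $\delta$ only changes $C$. For the same reason we may pad $T$ to a power of two. Set
$$\eta=e^{-\Lambda}=\frac\delta{4MT},\qquad p=20\Lambda,\qquad\varepsilon_i=e^7\sqrt{p\rho_i}.$$
By (5), $\varepsilon_i\le1/16$. For slot $i$, the ratio $W$ of Lemma 1 satisfies
$$\mathbb E|W-1|^p\le\eta^{20}\varepsilon_i^p.\tag{7}$$

*Lemma 2 (Random Assignment):* Fix $n$ slots and distributions $P^1,\dots,P^n$ on $\mathcal X$, with average $\bar P$. In one experiment, these distributions are assigned to the slots by a uniform permutation, and the records are then drawn independently. In the other, the slots receive independent records from $\bar P$. The remaining slots have the same fixed records in both. Under (5), the two transcripts are within distance $6\rho_{\max}+n^2\eta^{20}$.

*Proof:* We work under the second experiment. Let $W_{ij}=\langle L_i,P^j\rangle/\langle L_i,\bar P\rangle$. Each row of $W$ sums to $n$. By (1), the density of the first experiment is $\operatorname{perm}(W)/n!$.

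By (F1), $W_{ij}=nS_{ij}u_iv_j$ for a doubly stochastic $S$ and positive $u,v$, and $\operatorname{perm}(W)/n!\ge\prod_iu_i\prod_jv_j$. Every doubly stochastic $A$ has $\sum_{ij}A_{ij}\ln(A_{ij}/S_{ij})\ge0$. Hence
$$\ln\frac{\operatorname{perm}(W)}{n!}\ge-\sum_{ij}A_{ij}\ln\frac{nA_{ij}}{W_{ij}}.\tag{8}$$

By (7), all $W_{ij}$ lie in $[1/2,3/2]$ except with probability $n^2\eta^{20}$. Let $\beta_j=n^{-1}\sum_i(W_{ij}-1)$. On that event, $A_{ij}=(W_{ij}-\beta_j)/n$ is doubly stochastic. Bounding the KL divergence of each row by its chi-squared divergence shows that the sum in (8) is at most $2\sum_j\beta_j^2$. So the density is at least $1-2\sum_j\beta_j^2$.

For $i\ne i'$, both $W_{ij}$ and $W_{ij}W_{i'j}$ are likelihood ratios and have mean one. The terms of $\beta_j$ are thus uncorrelated, and Lemma 1 gives $\mathbb E\beta_j^2\le3\rho_{\max}/n$. The distance equals $\mathbb E(1-\operatorname{perm}(W)/n!)_+$, and the claim follows. ∎

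For the next lemma, let $\gamma=1/(8p)$ and $\sigma=\gamma/\sqrt{6p}$. A *query to slot $i$* is a function $f:\mathcal X\to\mathbb R$. It is answered by $\langle f,P_i\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise.

*Lemma 3 (Simulation From Averages):* Under (5), there is a procedure that makes $2MT$ adaptive queries and has two properties.

a) Whatever the answers are, for each $i$ and $z$ the queries to slot $i$ satisfy $\sum_ff(z)^2/\sigma^2\le C_1\Lambda^7\rho_i$, where $C_1$ is absolute.

b) If all $P_i$ are supported on a set $\mathcal Z$ of at most $M+1$ records, the output is within distance $O(\delta)$ of $\Pi(P_1\otimes\dots\otimes P_M)$. The procedure does not know $\mathcal Z$.

*Proof:* We drop the slot index where possible. Let $\tilde L_s$ be $L_s$ clipped to $[1-\varepsilon_i,1+\varepsilon_i]$, and let $\mu_s=\langle\tilde L_s,P_i\rangle$. A superscript $y$ means that the $s$th message is $y$. For $s\ge1$, let $s^-$ be $s$ with its lowest nonzero binary digit cleared.

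*The procedure.* Each slot keeps numbers $D_s$, starting from $D_0=1$. The messages are generated in the order of $\Pi$, and message $s$ of a slot takes two steps.

1) Draw $y,y'$ independently from $\nu$. Query $\tilde L_s^y-\tilde L_s^{y'}$ and receive $A$. Emit $y$ with probability $\frac12+A/(2D_{s-1})$, clipped to $[0,1]$. Otherwise emit $y'$.
2) Query $\tilde L_s-\tilde L_{s^-}$ and receive $A'$. Draw independent $\zeta,\zeta'\sim\mathcal N(0,\sigma^2)$, and set $D_s=\|(D_{s^-}+A',\zeta,\zeta')\|_2$.

Before each query, a filter sets $f(z)=0$ for every $z$ at which the slot's running sum of squares would otherwise exceed $8p^3\varepsilon_i^2$. Since $\sigma^{-2}=384p^3$, this gives a).

To prove b), consider an *ideal run*. It has no filter. It is conditioned on every noise in step 1, and every three-dimensional noise vector $\xi_s$ in step 2, having norm at most $\gamma$. The conditioning removes probability at most $12MT\eta^{20}$. It leaves the noises independent and spherically symmetric.

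In the ideal run, $|D_s-\mu_s|$ is at most $\gamma$ times the number of ones in the binary expansion of $s$, and so at most $1/8$. Hence $D_s\ge13/16$ and $|A|\le1/4$, and the probability in step 1 is never clipped. Given the vectors $\xi$ and the history, the emitted message has density
$$1+\frac{\mu_s-\mathbb E_\nu\mu_s}{D_{s-1}}\tag{9}$$
with respect to $\nu$.

*An exact identity.* Fix a transcript, so that the $\mu_s$ are numbers. We claim that every dyadic interval $(a,b]$ satisfies
$$\mathbb E\Big[\prod_{a<s\le b}\Big(1+\frac{\mu_s-\mu_{s-1}}{D_{s-1}}\Big)\ \Big|\ \xi_1,\dots,\xi_a\Big]=1+\frac{\mu_b-\mu_a}{D_a}.\tag{10}$$
This is clear for length one. Otherwise, let $h$ be the midpoint, so that $h^-=a$. Put $u=D_a+\mu_h-\mu_a$, which exceeds $\gamma$. Then $D_h=\|(u,0,0)+\xi_h\|$. The function $1/\|\cdot\|$ is harmonic on $\mathbb R^3\setminus\{0\}$, so averaging over $\xi_h$ gives $\mathbb E[1/D_h]=1/u$.

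By induction, the product over $(h,b]$ therefore has mean $1+(\mu_b-\mu_h)/u$ given $\xi_1,\dots,\xi_{h-1}$. This mean depends only on $\xi_1,\dots,\xi_a$. The product over $(a,h]$ is determined by $\xi_1,\dots,\xi_{h-1}$, and has mean $u/D_a$ given $\xi_1,\dots,\xi_a$. Multiplying the two means proves (10). For the interval $(0,T]$, the right side of (10) is $\mu_T$.

*Good transcripts.* Call a transcript good if, for every slot $i$ and every $z\in\mathcal Z$,

- (G1) $\max_s|L_s(z)-1|\le\varepsilon_i$;
- (G2) $\max_s\mathbb E_\nu|\tilde L_s(z)-L_s(z)|\le\eta^2$;
- (G3) $V:=\sum_s(L_s(z)-L_{s^-}(z))^2+\sum_s\operatorname{Var}_\nu L_s(z)\le p^3\varepsilon_i^2$.

These hold trivially if $\rho_i=0$. Otherwise, first replace $P_i$ by the point mass at $o$. The messages of slot $i$ then have conditional law $\nu$, and $L_s(z)$ is a martingale whose final value obeys (7).

By Doob's inequality, (G1) fails with probability at most $\eta^{20}$. By (7), $\mathbb E|\tilde L_s-L_s|\le\eta^{20}$, so (G2) fails with probability at most $T\eta^{18}$. For (G3), apply (F2) to each of the $1+\log_2T$ possible lengths of $(s^-,s]$, and apply (F3) and (F2) to the variances. This gives $\|V\|_{p/2}\le2e^{-2}p^3\varepsilon_i^2$, so (G3) fails with probability at most $\eta^{10}$.

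Summing over $z$, slot $i$ fails with probability at most $3\eta^9$. When $P_i$ is restored, the Cauchy–Schwarz inequality and Lemma 1 bound this probability by $3\eta^4$. So the true transcript is good with probability $1-O(\delta)$.

*Comparison of densities.* On a good transcript, (G1), (G2) and $\mathbb E_\nu L_s=L_{s-1}$ give $|\mathbb E_\nu\mu_s-\mu_{s-1}|\le\eta^2$. Also $D_{s-1}+\mu_s-\mu_{s-1}\ge1/2$. So (9) is at least $1-2\eta^2$ times the corresponding factor in (10).

The noises of different slots are independent. By (10), the density of the ideal run with respect to $R$ is therefore at least
$$(1-2\eta^2)^{MT}\prod_i\mu_{i,T}=(1-2\eta^2)^{MT}\prod_i\langle L_i,P_i\rangle$$
on good transcripts. By (1), the ideal run is within $O(\delta)$ of the true law. In particular, its transcript is good with probability $1-O(\delta)$.

*The filter.* Fix $i$ with $\rho_i>0$ and $z\in\mathcal Z$. Let $X_s\le4\varepsilon_i^2$ be the squared value at $z$ of the query in step 1. Its conditional mean $\bar X_s$ is at most $2\operatorname{Var}_\nu L_s(z)$, because clipping does not increase variance.

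Since $e^u\le1+2u$ on $[0,1]$, the variable $\exp(\sum_s(X_s-2\bar X_s)/(4\varepsilon_i^2))$ has mean at most one. Hence $\sum_sX_s\le2\sum_s\bar X_s+4p\varepsilon_i^2$, except with probability $\eta^{20}$. On a good transcript, the sum of all squared queries at $z$ is then at most $4V+4p\varepsilon_i^2\le8p^3\varepsilon_i^2$. So with probability $1-O(\delta)$ the filter changes no query on $\mathcal Z$, and hence no answer. ∎

We now group slots and workers by level. Put $\lambda_j=\rho'_j/\kappa$ and $\beta=\delta^2/\kappa$.

- Slots with $\rho_i\le\eta^2$ form class $0$. The others are grouped by the power of two $u_g\le1$ for which $\rho_i\in(u_g/2,u_g]$. Slot class $g$ has size $n_g$.
- Worker $j$ gets the value $0$ if $\lambda_j<\eta^4$. Otherwise she gets the largest power of two not exceeding $\min(\lambda_j,2M^2)$. Worker class $h$ consists of the $n'_h\ge1$ workers with value $b_h$. Put $v_h=b_h+\beta/n'_h$.

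There are at most $Q=O(\Lambda)$ classes of each kind.

*Lemma 4 (Affordable Assignment):* Under (6), there is a nonnegative integer matrix $F$ with row sums $n_g$ and column sums $n'_h$ such that
$$F_{gh}\le3Q\,z_{gh},\qquad z_{gh}:=\sqrt{n_gn'_hv_h/u_g},\qquad\text{for }g\ne0.\tag{11}$$

*Proof:* Give entry $(g,h)$ capacity $\lfloor3Qz_{gh}\rfloor$, and give row $0$ infinite capacities. Let $I$ be a union of slot classes and $J$ a union of worker classes. By the integral max-flow min-cut theorem, it suffices to show that the capacities between $I$ and $J$ sum to at least
$$\Delta=|I|+|J|-M.$$

We may assume that $\Delta\ge1$ and that $I$ avoids class $0$. We may also assume that $\lambda_j\le2M^2$ on $J$, since otherwise some $z_{gh}\ge M$.

Let $a$ attain $\Gamma_{|J|}(\rho)$. Its mass outside $I$ is at most $M-|I|$, so $\sum_{i\in I}a_i\ge\Delta$. By the Cauchy–Schwarz inequality and (6),
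$$\Delta^2\le\Big(\sum_{i\in I}\frac1{\rho_i}\Big)\Gamma_{|J|}(\rho)\le\Big(\sum_{i\in I}\frac1{\rho_i}\Big)\Big(\beta+\sum_{j\in J}\lambda_j\Big).$$
In the last step we used the indicator of $J$ as a feasible vector in (2).

With $g$ and $h$ ranging over the classes in $I$ and $J$, the first factor is at most $\min(M/\eta^2,\ 2\sum_gn_g/u_g)$. The second is at most $2\sum_hn'_hv_h+M\eta^4$. Thus
$$\Delta^2\le4\sum_{g,h}z_{gh}^2+\frac1{16}.$$
Some pair therefore has $z_{gh}\ge\Delta/(3Q)$, and its capacity alone is at least $\Delta$. ∎

*Proof of Theorem 3:* Take $F$ from Lemma 4, and draw $\pi$ in two stages. First, within each slot class $g$, label the slots uniformly at random so that $F_{gh}$ of them get label $h$. Second, match the slots labeled $h$ to the workers of class $h$ uniformly at random.

*Independent inputs.* Let $\hat P_h$ be the empirical distribution of the records in worker class $h$. Condition on the labels and apply Lemma 2 to each $h$ in turn, conditioning each time on the records in the other slots. This replaces the second stage by independent draws from $\hat P_h$.

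Next apply Lemma 2 to each slot class. This replaces the labels, so that the slots of class $g$ receive independent records from
$$\bar P_g=\sum_h\frac{F_{gh}}{n_g}\hat P_h.$$
The total distance is at most $2Q(6\rho_{\max}+M^2\eta^{20})$, which is $O(\delta)$ by (5). Finally, give every slot of class $0$ the record $o$. By Pinsker's inequality, this adds at most $M\eta$.

*The protocol.* The server runs the procedure of Lemma 3 on these distributions. It answers queries to class $0$ itself. For a query $f$ to a slot of class $g\ne0$, each worker $j$ of each class $h$ sends
$$\frac{F_{gh}}{n_gn'_h}f(x_j)+\mathcal N\Big(0,\frac{\sigma^2}{Qn'_h}\Big).$$
The sum of these messages has mean exactly $\langle f,\bar P_g\rangle$ and variance at most $\sigma^2$. The server adds independent noise to make the variance $\sigma^2$. By Lemma 3 b), the output is within $O(\delta)$ of the required law.

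*Privacy.* Change the record of a worker in class $h$ from $z$ to $z'$. Let $E$ be the sum, over her messages, of the squared change in the mean divided by twice the variance. By Lemma 3 a) and (11), on every transcript,
$$E\le2C_1\Lambda^7Q\sum_{g\ne0}\frac{F_{gh}^2u_g}{n_gn'_h}\le18C_1\Lambda^7Q^4v_h=:\kappa_0v_h,$$
where $\kappa_0=O(\Lambda^{11})$. If $W$ is the likelihood ratio of the two transcripts, integrating the Gaussian messages one at a time gives $\mathbb E[W^\alpha e^{-\alpha(\alpha-1)E}]=1$. So her level is at most $\kappa_0v_h$.

If $b_h\ge\beta/n'_h$, this level is at most $2\kappa_0\rho'_j/\kappa\le\rho'_j$, as required. Every other class has $n'_hv_h<2\beta$. Its workers stay silent, and the server generates their messages using the record $o$. By the chain rule, this changes the transcript by at most $2Q\kappa_0\beta=O(\delta^2)$ in KL divergence, and hence by $O(\delta)$ in distance. The resulting protocol has profile $\rho'$. ∎

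## VI. Design Details of the Incentive Mechanism

### A. Design Objective

By Theorems 1 and 3, a server that wants its purchase to serve every symmetric task should raise the whole exposure curve.

Following [1], a *feasible menu* assigns one contract to each preference present in the population and meets three requirements:

- budget feasibility (BF): $\sum_mr_m\le B$;
- individual rationality (IR): $r_m\ge c_m\rho_m$ for all $m$;
- incentive compatibility (IC): $r_m-c_m\rho_m\ge r_j-c_m\rho_j$ for all $m,j$.

A menu may depend on the task and on the exact histogram of preferences. Under complete information IC is dropped, and the server can buy any profile with $\sum_mc_m\rho_m\le B$.

### B. Optimal Contract Design Under Complete Information

*Theorem 4:* Fix $\ell$. Let $t$ be the smallest solution of $\sum_m\min(1,t\sqrt{c_m})=\ell$, and let $K=\{m:t\sqrt{c_m}\le1\}$. The maximum of $\Gamma_\ell(\rho)$ subject to $\sum_mc_m\rho_m\le B$ is $Bt^2$. It is attained by
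$$\rho^*_m=\frac{B}{\sqrt{c_m}\,\sum_{j\in K}\sqrt{c_j}}\quad(m\in K),\qquad\rho^*_m=0\quad(m\notin K).\tag{12}$$

*Proof:* Choosing $a_m=\min(1,t\sqrt{c_m})$ in (2) gives $\Gamma_\ell(\rho)\le t^2\sum_mc_m\rho_m\le Bt^2$.

The set $K$ is nonempty by the minimality of $t$, and $\rho^*$ costs exactly $B$. Every feasible $a$ has mass at least $\ell-(M-|K|)=t\sum_{j\in K}\sqrt{c_j}$ on $K$. The Cauchy–Schwarz inequality gives
$$\Gamma_\ell(\rho^*)\ge\frac{t^2\big(\sum_{j\in K}\sqrt{c_j}\big)^2}{\sum_{j\in K}1/\rho_j^*}=Bt^2.\qquad\blacksquare$$

For $\ell=1$, the set $K$ contains everyone, and (12) is the complete-information contract of [1]. The other points of the curve call for the same rule with a cutoff.

### C. Contract Design Under Incomplete Information

Let $Z=(1+\ln M)(1+\ln H)$. For a report $u\in[1,H]$ by worker $m$, let $N_m(u)=1+|\{j\ne m:c_j\le u\}|$ be its rank among the reports. The *rank rule* with budget $B$ buys $\hat\rho_m=\hat\rho_m(c_m)$ and pays $\hat r_m$, where
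$$\hat\rho_m(u)=\frac{B}{Z\,u\,N_m(u)},\qquad\hat r_m=c_m\hat\rho_m(c_m)+\int_{c_m}^H\hat\rho_m(u)\,du.\tag{13}$$
The payment formula is Myerson's [25]. The rule uses neither the task nor a prior.

*Theorem 5:* Under the rank rule, truthful reporting is a dominant strategy, and IR and BF hold for every $c\in[1,H]^M$. Moreover:

a) If a feasible menu with budget $B$ buys $\rho$, then $\hat\rho_m\ge\rho_m/Z$ for all $m$.

b) If $\sum_mc_m\rho_m\le B$, then $\Gamma_\ell(\hat\rho)\ge\Gamma_\ell(\rho)/(2Z\sqrt H)$ for all $\ell$.

c) Suppose a fully informed server with budget $B$ solves a symmetric task in $T$ rounds with probability $q$, using a profile that satisfies (5). Then the rank rule with budget $2\kappa Z\sqrt H\,B$ buys a profile that solves the task with probability $q-\delta$.

*Proof:* Reporting $c'$ instead of $c_m$ lowers utility by $\int_{c_m}^{c'}(\hat\rho_m(u)-\hat\rho_m(c'))\,du$. This is nonnegative because $\hat\rho_m(\cdot)$ is nonincreasing. IR is immediate from (13). Next, $\hat r_m\le B(1+\ln H)/(ZN_m(c_m))$ and $\sum_m1/N_m(c_m)\le1+\ln M$, which gives BF.

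a) If $c_j<c_m$, adding the two IC constraints between $j$ and $m$ gives $\rho_j\ge\rho_m$. IC for $j$ then gives $r_j\ge r_m$. Workers with equal preferences have equal contracts. Hence $B\ge N_m(c_m)r_m\ge N_m(c_m)c_m\rho_m$.

b) Fix $\ell$, and take $K$ and $\rho^*$ from Theorem 4. Let $\tau=\max_{m\in K}c_m$ and $w=B/(2\sqrt H\sum_{j\in K}\sqrt{c_j})$. Consider the menu that gives $(0,0)$ to workers outside $K$, and gives worker $m\in K$ the level and payment
$$\frac w{\sqrt{c_m}}=\frac{\rho_m^*}{2\sqrt H},\qquad w\,(2\sqrt\tau-\sqrt{c_m}).$$
A worker with preference $c$ who takes the contract of $j\in K$ obtains
$$w\Big(2\sqrt\tau-\sqrt{c_j}-\frac c{\sqrt{c_j}}\Big)\le2w(\sqrt\tau-\sqrt c),$$
with equality when $c_j=c$. The right side is nonnegative inside $K$ and negative outside it, so IC and IR hold. The payments total at most $2w\sqrt H|K|\le B$. By a), $\hat\rho\ge\rho^*/(2Z\sqrt H)$, and Theorem 4 gives b).

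c) The rank rule is linear in its budget. By b), the larger budget yields (6), and Theorem 3 applies. ∎

The factor $\sqrt H$ cannot be removed, even if the mechanism knows the task and the prior.

*Theorem 6:* Let $H\ge4$, $d\ge34$, $u=H^{-1/2}$ and $B=2304Hd$. Let the preferences be independent, equal to $H$ with probability $u$ and to $1$ otherwise. Consider $\mathrm{Signal}(\ell,d)$ with $\ell=\lfloor uM/2\rfloor$.

a) With probability tending to one as $M\to\infty$, a fully informed server with budget $B$ can buy a profile with levels $O(B/M)$ that solves the task in one round with probability $0.9$.

b) Consider any possibly randomized mechanism that is Bayesian incentive compatible and interim individually rational. Suppose that, with probability at least $1/2$, it buys a profile that solves the task with probability $2/3$. For large $M$, its expected total payment is $\Omega(\sqrt H\,B)$.

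*Proof:* Let $S$ be the set of workers with preference $H$. With probability tending to one, $\ell\le|S|\le3uM/2$.

a) On this event, $\sum_m\sqrt{c_m}\le3M$. The number $t$ of Theorem 4 therefore satisfies $t\ge\ell/(3M)\ge u/12$. So $\Gamma_\ell(\rho^*)\ge B/(144H)=16d$, and Theorem 1 a) applies. The set $K$ contains all workers with preference $1$. There are at least $M/4$ of them, so the levels are at most $4B/M$.

b) Let $y_m=\mathbb E[\rho_m\mid c_m=H]$. By IR, reporting $H$ pays at least $Hy_m$ in expectation. A worker with preference $1$ can make that report, so her truthful expected payment is at least $(H-1)y_m$. The expected total payment $B'$ thus satisfies
$$\mathbb E\sum_{m\in S}\rho_m=u\sum_my_m\le\frac{2B'}{H^{3/2}}.$$
For large $M$, with probability at least $1/3$ we have $|S|\ge\ell$ and the purchased profile solves the task. On that event, Theorem 1 b) gives $\sum_{m\in S}\rho_m\ge(d-17)/24\ge d/48$. Hence $B'\ge H^{3/2}d/288=\Omega(\sqrt H\,B)$. ∎

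## VII. Performance Evaluation

We evaluate the criterion analytically, on profiles modeled on the single-contract baselines of [1].

### A. Comparison With Scalar Objectives

A contract that everyone accepts at level $\bar\rho$ has curve $\ell^2\bar\rho/M$. A contract that half of the workers accept at level $k\bar\rho\le1$ has curve $2k\bar\rho(\ell-M/2)_+^2/M$.

At $\ell=M/2$, the first curve equals $M\bar\rho/4$ and the second is zero. At $\ell=M$, the second is larger by the factor $k/2$. When $k$ and $M\bar\rho$ are large, Theorem 1 shows that each profile solves a task that the other cannot. So no scalar objective ranks profiles correctly for all tasks.

The Pain-FL objective still has an exact role. By (3), the harmonic mean $M/\sum_m(1/\rho_m)$ is the largest uniform level whose entire curve lies below that of $\rho$.

### B. Limits of the Guarantee

Some upper bound on the levels is needed in Theorem 3. Take $d=42$ and the uniform level $\bar\rho=16d\ln(20Md)$. The Gaussian messages of Theorem 1 a) then reveal every record exactly with probability $0.9$, by rounding each coordinate. So this profile solves $\mathrm{Signal}(1,d)$.

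Now give one worker level $1$ and all others level $2\kappa\bar\rho$. For $M\ge2\kappa\bar\rho$, inequality (3) shows that (6) holds. Yet Theorem 1 b), applied to that one worker, shows that the new profile cannot solve the task. Thus, for fixed $T$ and small fixed $\delta$, Theorem 3 holds for levels up to a small multiple of $1/\log M$ and fails at levels of order $\log M$. We leave the intermediate range open, apart from the case covered by Theorem 2.

Theorem 3 is information-theoretic. Its protocol uses $O(MT)$ rounds and evaluates the likelihoods of $\Pi$. We have not optimized the exponent $12$, and we do not know whether a constant factor suffices. Our guarantees protect each worker's whole record, and we make no claim about protocols that protect only single examples within it.

## VIII. Conclusion

For symmetric tasks on arbitrary data in the high-privacy regime, the exposure curve determines what a personalized privacy profile can accomplish, up to polylogarithmic factors. The Pain-FL objective gives the first point of this curve, and its square-root contract with a cutoff maximizes each of the other points under complete information. With linear costs in $[1,H]$, one truthful rule serves all of these tasks. The worst-case price of private preferences is then a factor $\sqrt H$ in the budget, up to polylogarithmic factors.

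## References

[1] P. Sun, H. Che, Z. Wang, Y. Wang, T. Wang, L. Wu, and H. Shao, "Pain-FL: Personalized privacy-preserving incentive for federated learning," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 12, 2021.

[2] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *Proc. TCC*, 2016.

[3] A. Ghosh and A. Roth, "Selling privacy at auction," *Games Econ. Behav.*, vol. 91, 2015.

[4] A. Fallah, A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Optimal and differentially private data acquisition: Central and local mechanisms," arXiv:2201.03968.

[5] R. Xu, Y.-J. A. Zhang, and J. Huang, "JSAM: Privacy straggler-resilient joint client selection and incentive mechanism design in differentially private federated learning," arXiv:2602.21844.

[6] A. Roth and G. Schoenebeck, "Conducting truthful surveys, cheaply," arXiv:1203.0353.

[7] Y. Chen and S. Zheng, "Prior-free data acquisition for accurate statistical estimation," arXiv:1811.12655.

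[8] M. Aliakbarpour, A. Fallah, S. Roy, and R. Stevens, "High-probability bounds for heterogeneous local differential privacy," arXiv:2510.11895.

[9] S. Chaudhuri and T. A. Courtade, "Private estimation when data and privacy demands are correlated," arXiv:2407.11274.

[10] E. Cyffers and J. Ziani, "Limits of personalizing differential privacy budgets," arXiv:2605.13503.

[11] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," in *Proc. CRYPTO*, 2019.

[12] B. Balle, P. Kairouz, B. McMahan, O. Thakkar, and A. Thakurta, "Privacy amplification via random check-ins," in *Proc. NeurIPS*, 2020.

[13] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341.

[14] N. Linial, A. Samorodnitsky, and A. Wigderson, "A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents," *Combinatorica*, vol. 20, 2000.

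[15] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, vol. 40, 2011.

[16] M. Joseph, J. Mao, S. Neel, and A. Roth, "The role of interactivity in local differential privacy," in *Proc. FOCS*, 2019.

[17] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. STOC*, 2010.

[18] V. Feldman and T. Zrnic, "Individual privacy accounting via a Rényi filter," in *Proc. NeurIPS*, 2021.

[19] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," in *Proc. COLT*, 2019.

[20] R. Sinkhorn, "A relationship between arbitrary positive matrices and doubly stochastic matrices," *Ann. Math. Statist.*, vol. 35, 1964.

[21] G. P. Egorychev, "The solution of van der Waerden's problem for permanents," *Adv. Math.*, vol. 42, 1981. Proved independently by D. I. Falikman, *Mat. Zametki*, vol. 29, 1981.

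[22] D. L. Burkholder, "Sharp inequalities for martingales and stochastic integrals," *Astérisque*, vols. 157–158, 1988.

[23] A. M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

[24] K. Jogdeo and S. M. Samuels, "Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation," *Ann. Math. Statist.*, vol. 39, 1968.

[25] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, 1981.
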